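\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*),nosep}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textsc{The distance from a noisy point to a rectangular hyperbolic paraboloid in Hilbert space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturb a point of a rectangular hyperbolic paraboloid by white noise, and project it back. We show that the distance travelled is stochastically no larger than it would be for a hyperplane, whatever the dimension, the curvature and the point. The same holds for every level set of a bi-affine function. In infinite dimensions, this property distinguishes the rectangular paraboloid from the skewed ones. In the plane, a hyperbola has it exactly when its opening angle is at least $60^\circ$. As a consequence, the usual likelihood ratio interval for the inner product of the means of two independent Gaussian vectors never undercovers.
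\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 41A50, 60E15; Secondary 46C05, 62F25.

\noindent{\bfseries Keywords:}
distance function, Gaussian measure, hyperbola, likelihood ratio, rectangular hyperbolic paraboloid, tubular neighborhood.

\section{Introduction}

Our standing assumption is that
\[
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space, $\alpha\in\RR\smallsetminus\{0\}$, and $\beta>0$.}}
\]
We give $X\times X\times\RR$ the Hilbert norm $(\|x\|^2+\|y\|^2+\beta^2\gamma^2)^{1/2}$ and consider the rectangular hyperbolic paraboloid
\[
\boxed{C_\alpha:=\{(x,y,\gamma)\in X\times X\times\RR\mid \scal{x}{y}=\alpha\gamma\}.}
\]
This set describes one neuron in Elser's projection-based approach to learning \cite{Elser}. Bauschke, Lal and Wang \cite{BLW} found the projection onto $C_\alpha$ at every point. Their formulas make the distance $d_{C_\alpha}$ computable, and they suggest a question: if a point $\theta\in C_\alpha$ is perturbed by noise $G$, how far does the projection have to move it?

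For white noise of level $\sigma$ and $X=\RR^n$, the trivial bound $\|G\|$ is about $\sigma\sqrt{2n+1}$. The tangent hyperplane is no guide either, because the curvature of $C_\alpha$ blows up as $\alpha\to0$. We shall prove that nevertheless
\begin{equation}\label{e:gauss}
\boxed{(\forall t>0)\quad \PP\big(d_{C_\alpha}(\theta+G)>t\big)\le \PP(\sigma|N|>t),}
\end{equation}
where $N$ is a standard normal variable. The right side is the exact value for a hyperplane through $\theta$. It does not involve $n$, $\alpha$, $\beta$ or $\theta$.

In statistical terms, $d_{C_\alpha}^2/\sigma^2$ is a likelihood ratio statistic, and \eqref{e:gauss} says that Wilks' limit law $\chi_1^2$ \cite{Wilks} is an upper bound at every noise level. For general manifolds, Andrews and Mikusheva \cite{AM} gave a bound that grows with the dimension and the curvature. The closest work we know is that of Bei and Navjeevan \cite{BN}. In the plane, they give sufficient conditions for the $\chi^2_1$ bound that cover the product of two uncorrelated means, and in more general settings they use a bootstrap. Thus the Gaussian inequality for the planar rectangular hyperbola is theirs, and we owe to them the idea of comparing arcs on circles centered at $\theta$. We find the exact range of hyperbolas for which the bound holds at all levels, and we pass to arbitrary dimension.

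The complex counterpart of \eqref{e:gauss} is Klartag's theorem \cite[Corollary~1.2]{Klartag} on tubes around zero sets of holomorphic maps. He splits the Gaussian measure into low-dimensional Gaussians centered on the variety, and he asks in \cite[Remark~3.5]{Klartag} whether this can be done for real submanifolds. We also use such a splitting. Ours comes from the rulings of $C_\alpha$, and it ends in planes, on each of which we see a rectangular hyperbola.

Section~\ref{s:aux} contains two estimates for arcs and an obstruction to \eqref{e:gauss}. The main theorem is stated, proved and illustrated in Section~\ref{s:main}. Section~\ref{s:further} treats confidence intervals and shows that the result does not extend to three blocks of variables.

We write $d_S(z):=\inf_{w\in S}\|z-w\|$. A random vector $G$ in a finite-dimensional Euclidean space is \emph{spherical} if its law is invariant under the orthogonal group. It is \emph{white noise of level $\sigma$} if it is centered Gaussian with covariance $\sigma^2\Id$. A closed set $S$ satisfies the \emph{tube inequality at $\theta\in S$} if
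\begin{equation}\label{e:tube}
\PP\big(d_S(\theta+G)>t\big)\le\PP\big(|\scal{G}{e}|>t\big)
\end{equation}
for all spherical $G$ and all $t>0$, where $e$ is any unit vector. A function of two vector variables is \emph{bi-affine} if it is affine in each of them. The \emph{opening angle} of a hyperbola is the angle of the sector between its asymptotes that contains a branch.

\section{Auxiliary results}\label{s:aux}

We first work in the plane. Let $\TT:=\RR/2\pi\mathbb Z$, with Lebesgue measure $|\cdot|$, and let $e(\varphi):=(\cos\varphi,\sin\varphi)$. Fix $\psi\in\left]0,\pi/2\right[$ and set
\[
c:=\cos\psi,\qquad s:=\sin\psi,\qquad \delta:=\pi/2-\psi.
\]
Let $D(\varphi)$ be the closed disc with center $e(\varphi)$ and radius $c$. For a continuous function $q\colon\RR^2\to\RR$, define the open sets
\[
\boxed{T_\pm(q):=\{\varphi\in\TT\mid \pm q>0\text{ on }D(\varphi)\},\qquad U_\pm(q):=T_\pm(q)+[-\delta,\delta].}
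\]
The point $se(\varphi')$ lies in $D(\varphi)$ if and only if $\cos(\varphi'-\varphi)\ge s=\cos\delta$. Hence
\begin{equation}\label{e:sign}
(\forall\varphi\in U_\pm(q))\quad \pm q(se(\varphi))>0.
\end{equation}

\begin{proposition}\label{p:arcs}
Let $T\subseteq\TT$ be nonempty and open, and suppose that $U:=T+[-\delta,\delta]\ne\TT$. Then the following hold:
\begin{enumerate}
\item If $U$ is connected, then $T$ lies in a subarc of $U$ of length $|U|-2\delta$.
\item If $U$ is disconnected, then $|T|\le4\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each component of $U$ is an open arc $\left]\varphi_1,\varphi_2\right[$ of length greater than $2\delta$, and its intersection with $T$ lies in $\left]\varphi_1+\delta,\varphi_2-\delta\right[$. This gives (i). If there are at least two components, then $|T|\le2\pi-4\delta=4\psi$.
\end{proof}

The next estimate is responsible for the angle of $60^\circ$.

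\begin{proposition}{\bf (three discs)}\label{p:discs}
Let $f,g$ be an orthonormal basis of $\RR^2$, let $a\in\RR^2$, and set
\[
Q(w):=3\scal{f}{w}^2-\scal{g}{w}^2,\qquad q(w):=Q(w)+2\scal{a}{w}.
\]
Then $|T_+(q)|\le4\psi$.
\end{proposition}

\begin{proof}
Write $T:=T_+(q)$, $U:=U_+(q)$ and $g=e(\chi)$. Suppose that $|T|>4\psi$.

\smallskip\noindent\textbf{Step 1: choosing three discs.}
We have $Q(e(\varphi))\le0$ exactly when $\varphi$ is within $\pi/6$ of $\chi$ modulo $\pi$. Since $q(w)+q(-w)=2Q(w)$, it follows from \eqref{e:sign} that
\begin{equation}\label{e:antipodal}
|\varphi-\chi|\le\pi/6\quad\Rightarrow\quad \varphi\notin U\ \text{ or }\ \varphi+\pi\notin U.
\end{equation}
Thus $|U|\le5\pi/3$. By Proposition~\ref{p:arcs}, $U$ is an arc, which we view as a real interval, and $T$ lies in a subinterval of length at most $2\pi/3+2\psi$. Since $|T|>4\psi$, this forces
\[
\psi<\pi/3,\qquad c>1/2.
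\]
Moreover, some residue class modulo $2\psi$ contains three points of $T$. After a rotation of the plane, we may call them $-\varphi_-$, $0$ and $\varphi_+$, where $\varphi_\pm\ge2\psi$. As $\varphi_-+\varphi_+\le2\pi/3+2\psi$, we have
\begin{equation}\label{e:range}
2\psi\le\varphi_\pm\le2\pi/3.
\end{equation}
The interval $U$ contains $[-2\psi-\delta,2\psi+\delta]=[-\pi/2-\psi,\pi/2+\psi]$. It therefore contains both $\varphi$ and $\varphi-\pi$ whenever $|\varphi-\pi/2|\le\psi$. By \eqref{e:antipodal}, after replacing $g$ by $-g$ if necessary, we have $|\chi|<\delta$. In particular,
\[
\tau:=\cos^2\chi\in\left]s^2,1\right].
\]

\noindent\textbf{Step 2: choosing a point in each disc.}
Set
\[
h:=\tfrac34(1-c),\qquad p_\pm:=(-h,\pm s/2),\qquad R:=\cos\chi+\sqrt{\tau-s^2}.
\]
Then $\|Rg-e(0)\|=c$, so $Rg\in D(0)$. Next,
\[
\|p_+-e(2\psi)\|^2-c^2=h^2+\tfrac54s^2+2h(2c^2-1)-2s^2c=-(1-c)^2\big(c-\tfrac5{16}\big)\le0,
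\]
so $p_+\in D(2\psi)$. The polar angle of $p_+$ is $\pi/2+\xi$, where $\tan\xi=2h/s=\frac32\tan(\psi/2)$. Hence $\psi/2\le\xi\le\psi$. The set of $\varphi$ with $p_+\in D(\varphi)$ is an arc centered at $\pi/2+\xi$ that contains $2\psi$, and so it contains $[2\psi,\pi+2\xi-2\psi]$. Because $\pi+2\xi-2\psi\ge\pi-\psi>2\pi/3$, \eqref{e:range} yields $p_+\in D(\varphi_+)$. By symmetry, $p_-\in D(-\varphi_-)$. Altogether,
\[
q(Rg)>0,\qquad q(p_+)>0,\qquad q(p_-)>0.
\]

\noindent\textbf{Step 3: the contradiction.}
The first inequality says that $2\scal{a}{g}>R$. Since $|\tan\chi|<\cot\psi\le\cot\xi=s/(2h)$, there are weights $m_\pm\ge0$ with sum $1$ such that
\[
m_+p_++m_-p_-=(-h,-h\tan\chi)=-\frac{h}{\cos\chi}\,g.
\]
We may take $f=e(\chi+\pi/2)$. The two numbers $\scal{f}{p_\pm}=h\sin\chi\pm(s/2)\cos\chi$ have weighted mean zero. Their weighted mean square is therefore minus their product, which is at most $\tau s^2/4$. Using $Q(w)=4\scal{f}{w}^2-\|w\|^2$ and $\|p_\pm\|^2\ge s^2/4$, we obtain
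\[
0<m_+q(p_+)+m_-q(p_-)<(4\tau-1)\frac{s^2}{4}-\frac{hR}{\cos\chi}.
\]
Division by $(1-c)/4$ gives
\begin{equation}\label{e:false}
(1+c)(4\tau-1)>3\Big(1+\sqrt{1-s^2/\tau}\Big).
\end{equation}
As functions of $\tau\in[s^2,1]$, the left side is affine and the right side is concave. At $\tau=1$ they are equal. At $\tau=s^2$ the right side is $3$, while the left side is $3-c(2c-1)(2c+3)<3$. Hence \eqref{e:false} is false on all of $[s^2,1]$.
\end{proof}

Our negative results rest on the following test. It uses a Lagrangian lower bound for the distance.

\begin{proposition}{\bf (an obstruction)}\label{p:obstruction}
Let $\kappa\in\RR$, let $B$ be a symmetric $m\times m$ matrix, and set
\[
S:=\{(\zeta,w)\in\RR\times\RR^m\mid \kappa\zeta^2+2\zeta+\scal{w}{Bw}=0\}.
\]
Suppose that $t>0$ satisfies $1+t\kappa>0$, $\Id+tB\succ0$ and $\det(\Id+tB)>4$. If $G$ is white noise of sufficiently small level $\sigma$, then $\PP(d_S(G)>t)>\PP(\sigma|N|>t)$.
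\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ so that $K:=(\Id+tB)^{-1}+\varepsilon\Id$ satisfies $\det K<1/4$. Then choose $\eta\in\left]0,t\right[$ so that $1+\zeta\kappa>0$, $\Id+\zeta B\succ0$ and $(\Id+\zeta B)^{-1}\preceq K$ whenever $|\zeta-t|\le\eta$. Take such a $\zeta$, any $w$, and any $(\zeta',w')\in S$. Adding $\zeta$ times the equation of $S$, we get
\begin{align*}
(\zeta-\zeta')^2+\|w-w'\|^2
&=\zeta^2+(1+\zeta\kappa)\zeta'^2+\|w\|^2-2\scal{w}{w'}+\scal{w'}{(\Id+\zeta B)w'}\\
&\ge\zeta^2+h(w),\qquad\text{where }h(w):=\scal{w}{(\Id-K)w}.
\end{align*}
Write $G=\sigma(N,W)$ and condition on $W=w$. For small $\sigma$, we have $d_S(G)>t$ whenever $\sqrt{t^2-\sigma^2h(w)}<\sigma N\le t+\eta$. Recall that $\PP(N>r)\sim e^{-r^2/2}/(r\sqrt{2\pi})$ as $r\to\infty$. Thus the probability of this event, divided by $\PP(\sigma N>t)$, tends to $e^{h(w)/2}$ as $\sigma\to0$. By Fatou's lemma,
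\[
\liminf_{\sigma\to0}\frac{\PP(d_S(G)>t)}{\PP(\sigma N>t)}\ge\mathbb E\,e^{h(W)/2}=(\det K)^{-1/2}>2.\qedhere
\]
\end{proof}

\section{The distance to a rectangular hyperbolic paraboloid}\label{s:main}

To see what rectangularity contributes, we also consider the paraboloids
\[
\boxed{S_k:=\{(u,v,\gamma)\in X\times X\times\RR\mid k\|u\|^2-\|v\|^2=2\alpha\gamma\},\qquad k>0.}
\]
The rotation $(u,v,\gamma)\mapsto\big((u-v)/\sqrt2,(u+v)/\sqrt2,\gamma\big)$ carries $S_1$ onto $C_\alpha$; see \cite[Proposition~2.2]{BLW}.

\begin{theorem}\label{t:main}
The following hold:
\begin{enumerate}
\item Let $S\subseteq\RR^2$ be a hyperbola with opening angle $\omega$.
\begin{enumerate}[label=(\alph*)]
\item If $\omega\ge\pi/3$, then $S$ satisfies the tube inequality at each of its points.
\item If $\omega<\pi/3$, then the tube inequality fails at the vertices, even for white noise.
\end{enumerate}
\item Let $E,F$ be nonzero finite-dimensional Euclidean spaces. Then every level set of a bi-affine function on $E\times F$ satisfies the tube inequality at each of its points. In particular, so does $C_\alpha$ when $X$ is finite-dimensional.
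\item Let $X$ be arbitrary. Let $G_1$ and $G_2$ be independent centered Gaussian vectors in $X$ and in $X\times\RR$, with covariance operators of norm at most $\sigma^2$. Then \eqref{e:gauss} holds for $G:=(G_1,G_2)$ and every $\theta\in C_\alpha$.
\item Let $X_0$ be an $n$-dimensional subspace of $X$, and let $G$ be white noise of level $\sigma$ in $X_0\times X_0\times\RR$. If
\[
\Big(\frac{(k+1)^2}{4k}\Big)^n>4,
\]
then there is $t>0$ such that $\PP(d_{S_k}(G)>t)>\PP(\sigma|N|>t)$ for all small $\sigma$. Consequently, when $X$ is infinite-dimensional, $S_k$ satisfies the analogue of \eqref{e:gauss} at all of its points and for all such noises if and only if $k=1$.
\end{enumerate}
\end{theorem}

Each of the next four subsections proves one item.

\subsection{Case (i): hyperbolas in the plane}

\begin{proof}
Put $k:=\cot^2(\omega/2)$, so that $\omega\ge\pi/3$ if and only if $k\le3$.

(a): Translate so that $\theta=0$, and condition on $\|G\|=\rho$. If $\rho\le t$, then both sides of \eqref{e:tube} vanish. Otherwise, a dilation reduces us to $\rho=1$ and $t=c=\cos\psi$, and it does not change $\omega$. Now $G$ is uniform on the unit circle, and the right side of \eqref{e:tube} is $4\psi/(2\pi)$.

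For a suitable orthonormal basis $f,g$ and a vector $a$, the hyperbola is the zero set of
\[
q(w):=k\scal{f}{w}^2-\scal{g}{w}^2+2\scal{a}{w}.
\]
Here $\{q>0\}$ is the region between the branches, and $\{q<0\}$ is the disjoint union of two open convex sets. Discs are connected, so $d_S(e(\varphi))>c$ if and only if $\varphi\in T_+(q)\cup T_-(q)$. We must show that $|T_+(q)\cup T_-(q)|\le4\psi$. There are three situations.

\smallskip\noindent\textbf{Situation 1: both sets are nonempty.}
By \eqref{e:sign}, $U_+(q)$ and $U_-(q)$ are disjoint nonempty open sets. Their union is disconnected, and Proposition~\ref{p:arcs}(ii) applies.

\smallskip\noindent\textbf{Situation 2: $T_+(q)=\varnothing$.}
Each of the two convex sets misses the origin. It therefore lies in a half-plane $\{w\mid\scal{\nu}{w}>0\}$ with $\|\nu\|=1$. This half-plane contains $D(\varphi)$ only if $\scal{\nu}{e(\varphi)}>c$, and that condition defines an arc of length $2\psi$. Hence $|T_-(q)|\le4\psi$.

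\smallskip\noindent\textbf{Situation 3: $T_-(q)=\varnothing$.}
Replacing $k$ by $3$ can only increase $q$, and so it can only enlarge $T_+(q)$. Proposition~\ref{p:discs} gives $|T_+(q)|\le4\psi$.

\smallskip
(b): A similarity takes a given vertex to the origin and takes $S$ to $\{-\zeta^2+2\zeta+kw^2=0\}$. Since $k>3$, there is $t\in\left]0,1\right[$ with $1+kt>4$. Now apply Proposition~\ref{p:obstruction}.
\end{proof}

\subsection{Case (ii): bi-affine functions}

\begin{proof}
Translations preserve bi-affine functions. We may thus assume that $\theta=0$ and that the level set is $S=q^{-1}(0)$, where
\[
q(x,y)=\scal{x}{My}+\scal{a}{x}+\scal{b}{y}
\]
and $M\colon F\to E$ is linear. Let $G=(x,y)$ be spherical. We reveal all but two of its coordinates, in two rounds.

First, fix a unit vector $f\in F$ with $b\in\RR f$, and write $y=y'+\eta f$ with $y'\perp f$. Conditionally on $y'$, the vector $(x,\eta)$ is spherical in $E\times\RR$.

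Second, choose a unit vector $e\in E$, measurably in $y'$, with $a+My'\in\RR e$. Write $x=x'+\xi e$ with $x'\perp e$. Conditionally on $(y',x')$, the vector $(\xi,\eta)$ is spherical in $\RR^2$.

By these choices, $\scal{b}{y'}=0$ and $\scal{x'}{a+My'}=0$. Therefore
\[
q(x'+\xi e,\,y'+\eta f)=m\xi\eta+a_0\xi+b_0\eta,
\]
where
\[
m:=\scal{e}{Mf},\qquad a_0:=\scal{e}{a+My'},\qquad b_0:=\scal{b}{f}+\scal{x'}{Mf}
\]
depend only on $(y',x')$. Let $\Gamma\subseteq\RR^2$ be the zero set of this polynomial in $(\xi,\eta)$. There is no constant term, so $0\in\Gamma$. Moreover, $\Gamma$ is isometric to the slice of $S$ by the plane $(x',y')+\RR e\times\RR f$, which contains $G$. Hence
\[
d_S(G)\le d_\Gamma(\xi,\eta).
\]
If $ma_0b_0=0$, then $\Gamma$ contains a line through the origin. Otherwise, $\Gamma$ is the rectangular hyperbola $(m\xi+b_0)(m\eta+a_0)=a_0b_0$. In both cases $\Gamma$ satisfies the tube inequality at $0$, trivially in the first and by (i)(a) in the second. Thus
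\[
\PP\big(d_S(G)>t\mid y',x'\big)\le\PP\big(|\eta|>t\mid y',x'\big).
\]
Taking expectations proves \eqref{e:tube}, because $\eta=\scal{G}{(0,f)}$ and $f$ is not random. For $C_\alpha$, take $E=X$ and $F=X\times\RR$.
\end{proof}

\subsection{Case (iii): Gaussian noise in Hilbert space}

\begin{proof}
Truncate the Karhunen--Lo\`eve expansions of $G_1$ and $G_2$ after $n$ terms. This gives random vectors $L_nW_n$ that converge to $G$ in distribution. Here $W_n$ is white noise of level $1$ in $\RR^n\times\RR^n$, and $L_n$ is a linear map of norm at most $\sigma$ that sends the first factor into $X$ and the second into $X\times\RR$. The set
\[
Z_n:=\{w\in\RR^n\times\RR^n\mid\theta+L_nw\in C_\alpha\}
\]
is a level set of a bi-affine function, and it contains $0$. Also, $d_{C_\alpha}(\theta+L_nW_n)\le\sigma d_{Z_n}(W_n)$. By (ii), inequality \eqref{e:gauss} holds for $L_nW_n$. It passes to the limit because $\{d_{C_\alpha}>t\}$ is open.
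\end{proof}

\subsection{Case (iv): nonrectangular paraboloids}

\begin{proof}
Membership of $(u,v,\gamma)$ in $S_k$ depends on $u$ and $v$ only through their norms. As in \cite[Proposition~2.3]{BLW}, the distance from a point of $X_0\times X_0\times\RR$ to $S_k$ can therefore be computed within that subspace. So we may assume that $X=\RR^n$.

Exchanging $u$ and $v$ replaces $(k,\alpha)$ by $(1/k,-\alpha/k)$ and preserves $(k+1)^2/(4k)$. We may thus assume that $k>1$. Use the isometric coordinate $\zeta:=-\operatorname{sign}(\alpha)\beta\gamma$, and then dilate by $\beta/|\alpha|$. The equation of $S_k$ becomes $2\zeta+k\|u\|^2-\|v\|^2=0$. Apply Proposition~\ref{p:obstruction} with $\kappa=0$, $B=k\Id\oplus(-\Id)$ and $t=(k-1)/(2k)$, for which
\[
\det(\Id+tB)=\big((1+kt)(1-t)\big)^n=\Big(\frac{(k+1)^2}{4k}\Big)^n>4.
\]
If $k\ne1$, then this condition holds for all large $n$. If $k=1$, then the rotation from $S_1$ to $C_\alpha$ preserves the law of $G$, and (iii) applies.
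\end{proof}

Here are some instances of Theorem~\ref{t:main}.

\begin{example}\leavevmode
\begin{enumerate}
\item Equality can occur in Theorem~\ref{t:main}(iii). Take $\theta=0$ and $G=(0,0,\sigma N/\beta)$. By \cite[Theorem~4.1(iv)]{BLW}, we have $d_{C_\alpha}(G)=\sigma|N|$ if $\sigma|N|\le|\alpha|/\beta$, and $d_{C_\alpha}(G)>|\alpha|/\beta$ otherwise. Hence \eqref{e:gauss} is an equality for all $t\le|\alpha|/\beta$.
\item Let $X=\RR^{1000}$, and let $G$ be white noise of level $1$. The $95\%$ quantile of $\|G\|$ is about $45.9$. That of $d_{C_\alpha}(\theta+G)$ is at most $1.96$, for all $\alpha$, $\beta$ and $\theta\in C_\alpha$. In this dimension, the analogue of \eqref{e:gauss} already fails for $S_{1.1}$.
\item Theorem~\ref{t:main}(ii) also covers the cross $\{\scal{x}{y}=0\}$ of \cite{cross} and the bilinear constraint sets $\{\scal{x}{y}=\gamma\}$ of \cite{hyperbolas}, when $X$ is finite-dimensional.
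\end{enumerate}
\end{example}

\section{Further results}\label{s:further}

Suppose that $\hat z$ is Gaussian with unknown mean $z$ and known covariance $\Sigma\succ0$. The likelihood ratio interval for a continuous function $q(z)$ is
\[
I_t:=\big\{q(z')\ \big|\ \|\Sigma^{-1/2}(z'-\hat z)\|\le t\big\}.
\]
Its nominal coverage is $\PP(|N|\le t)$. In high dimension the ellipsoid above almost never contains $z$, so there is no evident reason for $I_t$ to contain $q(z)$.

\begin{theorem}\label{t:ci}
The following hold:
\begin{enumerate}
\item Let $z=(x,y)\in\RR^m\times\RR^n$ and $q(z)=\scal{x}{My}$, where $M$ is any $m\times n$ matrix. If $\hat x$ and $\hat y$ are independent, then
\begin{equation}\label{e:cover}
(\forall z)(\forall t>0)\quad\PP\big(q(z)\in I_t\big)\ge\PP(|N|\le t).
\end{equation}
\item Let $z=(x,y)\in\RR^2$ and $q(z)=xy$, and let $\varrho$ be the correlation of $\hat x$ and $\hat y$. Then \eqref{e:cover} holds if and only if $|\varrho|\le1/2$.
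\end{enumerate}
\end{theorem}

\begin{proof}
Choose linear coordinates in which $\Sigma=\Id$, and let $S$ be the level set of $q$ through $z$. Then $q(z)\in I_t$ if and only if $d_S(\hat z)\le t$.

(i): The coordinates can be changed within each block, so $q$ remains bi-affine. Apply Theorem~\ref{t:main}(ii).

(ii): Rescale $x$ and $y$ so that $\hat x$ and $\hat y$ have variance $1$. The coordinates $u:=(x+y)/\sqrt{2(1+\varrho)}$ and $v:=(x-y)/\sqrt{2(1-\varrho)}$ make the noise white, and
\[
2xy=(1+\varrho)u^2-(1-\varrho)v^2.
\]
If $q(z)=0$, then $S$ contains a line through $z$, and there is nothing to prove. Otherwise $S$ is a hyperbola, and $\cot^2(\omega/2)$ equals $(1-\varrho)/(1+\varrho)$ or its reciprocal, according to the sign of $q(z)$. Both values are at most $3$ exactly when $|\varrho|\le1/2$. Now apply Theorem~\ref{t:main}(i). For the failure, note that lowering the noise level is equivalent to dilating $z$ and $t$.
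\end{proof}

\begin{remark}
Suppose that the covariance is $\sigma^2\Sigma$ with $\sigma$ unknown, and that $\hat\sigma^2\sim\sigma^2\chi^2_\nu/\nu$ is independent of $\hat z$. Conditioning on $\hat\sigma$ shows that Theorem~\ref{t:ci}(i) holds for $I_{t\hat\sigma}$, with Student's variable on $\nu$ degrees of freedom in place of $N$.
\end{remark}

One might hope to extend Theorem~\ref{t:main}(ii) to functions that are affine in each of three variables, or to all harmonic quadratic polynomials. A single example rules out both extensions.

\begin{example}
Let $S:=\{(x,y,z)\in\RR^3\mid xy+yz+zx=1/4\}$ and $\theta:=(1,1,1)/\sqrt{12}$. Use cylindrical coordinates centered at $\theta$, with height $\zeta$ along $(1,1,1)$ and radius $\rho$. Then $S$ is the two-sheeted hyperboloid $\rho^2=2\zeta^2+2\zeta$. On the sheet $\zeta\ge0$, the distance $r$ from $\theta$ satisfies $r^2=3\zeta^2+2\zeta$, and the area element is
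\[
2\pi\sqrt{6\zeta^2+6\zeta+1}\,d\zeta=\sqrt{1-\frac{3\zeta^2}{(1+3\zeta)^2}}\;d(\pi r^2).
\]
The last square root is at most $1$, and it equals $1-\frac38r^4+O(r^6)$ as $r\to0$. The other sheet is at distance $1$ from $\theta$.

Let $G$ be white noise of level $\sigma$. As $t\to0$, the ratio $\PP(d_S(\theta+G)\le t)/(2t)$ tends to the integral over $S$ of the density of $\theta+G$. The far sheet contributes an exponentially small amount as $\sigma\to0$, and so
\[
\lim_{t\to0}\frac{\PP(d_S(\theta+G)\le t)}{\PP(\sigma|N|\le t)}=1-3\sigma^4+o(\sigma^4).
\]
Hence the tube inequality fails at $\theta$.
\end{example}

\begin{remark}
When $\dim X=n$ is finite, Theorem~\ref{t:main}(iv) shows that $S_k$ can satisfy the tube inequality everywhere only if $k=1+O(n^{-1/2})$. We have not determined the exact range of $k$ for fixed $n$.
\end{remark}

\end{document}
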